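# GLOBAL AND SUPERLINEAR CONVERGENCE OF SCALED VARIABLE METRIC METHODS OF THE RESTRICTED BROYDEN CLASS WITHOUT SAFEGUARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's scaled variable metric methods need not satisfy the quasi-Newton equation. He proved global and superlinear convergence provided that, at every iteration, a weight in the update formula passes two tests involving the updated matrix. We show that both tests can be omitted throughout the restricted Broyden class, including the Davidon–Fletcher–Powell (DFP) update. The step sizes are optimal, and the function is uniformly convex with a bounded Lipschitz continuous Hessian. Hölder continuity suffices if the parameters stay away from the combination of the DFP update with weight zero.

These results follow from a general theorem for uniformly convex functions with a bounded Hölder continuous Hessian. Given sufficient decrease and a positive lower bound on the curvature used in the update, it admits arbitrary relative errors of the order of the step length in the quasi-Newton equation and in the line search. For the DFP update an example in three variables shows that this order of error in the quasi-Newton equation cannot be lowered.

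AMS (MOS) Subject Classification: 90C30, 90C53.

Key Words: Unconstrained minimization, variable metric method, modified quasi-Newton equation, DFP update, global convergence, superlinear convergence.

## SIGNIFICANCE AND EXPLANATION

A variable metric method estimates the curvature of a function from differences of gradients. These differences are often modified so that function values can be used as well. The DFP method is slow to correct a poor estimate, and small modifications might therefore accumulate and prevent convergence. For smooth uniformly convex functions and accurate line searches we determine what order of modification is harmless. One consequence is that the adaptive tests in a known family of methods are not needed.

## 1. Introduction

Ritter [13] introduced update formulas in which a weight $t\in[0,1]$ balances the quasi-Newton equation against the interpolation of a function value. For uniformly convex functions and optimal step sizes he proved global convergence if $t$ satisfies two inequalities at every iteration (his Condition 1). He proved superlinear convergence if, in addition, the Hessian is Lipschitz continuous and $t$ satisfies four more (his Condition 2). The inequalities involve the updated matrix, and they are enforced by moving $t$ towards 1.

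Under the hypotheses of his superlinear convergence theorem, we remove both conditions for every update of the restricted Broyden class. We also treat Hölder continuous Hessians and more general modifications of the quasi-Newton equation. The precise statements are Theorems 1 and 3 and the Corollary. Theorem 2 shows that the admissible order of the modification is sharp for the DFP update.

For $t=1$, global and superlinear convergence follow from the theorems of Powell [11] and Dixon [4]; explicit rates are given in [5]. For $t<1$ the members of the class need not generate the same points, and this argument is lost. The technique of Byrd, Nocedal and Yuan [3] excludes the DFP update. For modified quasi-Newton equations, Wei, Yu, Yuan and Lian [15] treat the Broyden–Fletcher–Goldfarb–Shanno (BFGS) update, and the results of Yabe, Ogasawara and Yoshino [16] are local.

The convergence theorems of Lenard [7], Pu [12] and Yuan [18] for the DFP method retain the quasi-Newton equation and impose conditions on the line search or on the iterates. Liu, Wang, Wen, Yuan and Zhang [9] recently showed that the DFP method with Wolfe line searches can fail for Hessians of any Hölder exponent below one, and that it converges in two variables for Lipschitz Hessians.

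Like Powell, we estimate a trace and a determinant. The new ingredient is a nonlinear correction of the trace, constructed in Section 3.

## 2. Basic properties of the methods

Let $F$ be a real valued function on $E^n$ with Hessian $G(x)$, and write $F_j=F(x_j)$, $g_j=\nabla F(x_j)$. A prime on a vector or matrix means transposition, norms are Euclidean, and $A\preceq B$ means that $B-A$ is positive semidefinite. The following two assumptions are in force throughout.

**Assumption 1**

$F$ is twice continuously differentiable, and $\mu I\preceq G(x)\preceq\eta I$ for all $x$, where $0<\mu\le\eta$.

**Assumption 2**

There are $L>0$ and $0<\alpha\le1$ such that $\|G(x)-G(y)\|\le L\|x-y\|^\alpha$ for all $x,y$.

For $\alpha=1$ these are the assumptions of [13]. The minimizer of $F$ is denoted by $z$.

Starting from any $x_0$ and any symmetric positive definite $B_0$, we consider the iteration

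$$x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j,\qquad H_j=B_j^{-1},\qquad\sigma_j>0. \tag{2.1}$$

It stops if $g_j=0$, and in the proofs we assume that this never happens. Put

$$h_j=\|\sigma_js_j\|,\qquad p_j=\frac{s_j}{\|s_j\|},\qquad d_j=\frac{g_j-g_{j+1}}{h_j},\qquad q_j=p_j'B_jp_j .$$

Given $\theta_j\in[0,1]$ and a vector $\tilde d_j$ with $\tilde d_j'p_j>0$, the next matrix is

$$B_{j+1}=B_j-\frac{B_jp_jp_j'B_j}{q_j}+\frac{\tilde d_j\tilde d_j'}{\tilde d_j'p_j}
+\theta_jq_j\Big(\frac{\tilde d_j}{\tilde d_j'p_j}-\frac{B_jp_j}{q_j}\Big)\Big(\frac{\tilde d_j}{\tilde d_j'p_j}-\frac{B_jp_j}{q_j}\Big)' . \tag{2.2}$$

It is positive definite and satisfies $B_{j+1}p_j=\tilde d_j$. These formulas form the restricted Broyden class, with $\theta_j=0$ for BFGS and $\theta_j=1$ for DFP. Their inverses are the convex combinations of the inverse BFGS and DFP updates, that is, the formulas (2.31) of [13] with $\beta_1\beta_2\ge0$. Ritter's choice of $\tilde d_j$, for a weight $t_j\in[0,1]$, is

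$$\tilde d_j=d_j+\frac{2(t_j-1)\nu_j}{2t_j+(1-t_j)h_j^2}\,p_j,\qquad
\nu_j=F_{j+1}-F_j+\tfrac12h_j(g_j+g_{j+1})'p_j . \tag{2.3}$$

We shall use only the following property of $\tilde d_j$ and $\sigma_j$.

**Condition A**

Let $\chi_j=h_j+(1-\theta_j)h_j^\alpha$. There is a constant $\Lambda>0$ such that, for all $j$,

$$\|\tilde d_j-d_j\|\le\Lambda\chi_j,\qquad \tilde d_j'p_j\ge1/\Lambda, \tag{2.4}$$

$$|g_{j+1}'p_j|\le\Lambda\chi_jh_j,\qquad F_j-F_{j+1}\ge h_j^2/\Lambda . \tag{2.5}$$

The constant $\Lambda$ may be arbitrarily large. The first lemma gives cases in which the condition holds automatically.

**Lemma 1**

Let every $\sigma_j$ be optimal, that is, let it minimize $F(x_j-\sigma s_j)$, and let $\tilde d_j$ be given by (2.3). Then Condition A holds if $\alpha=1$, or if $\inf_j(t_j+1-\theta_j)>0$.

*Proof:*

We have $g_{j+1}'p_j=0$ and hence $F_j-F_{j+1}\ge\mu h_j^2/2$. This gives (2.5) and shows that $\{h_j\}$ is bounded. By Taylor's theorem, both numbers

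$$d_j'p_j\qquad\text{and}\qquad d_j'p_j-\frac{2\nu_j}{h_j^2}=\frac2{h_j^2}\big(F_j-F_{j+1}-h_jg_{j+1}'p_j\big)$$

are values of $p_j'G(x)p_j$ on the segment from $x_j$ to $x_{j+1}$. By (2.3), $\tilde d_j'p_j$ is their convex combination with weight

$$\tau=\frac{(1-t_j)h_j^2}{2t_j+(1-t_j)h_j^2}$$

on the second. Thus $\tilde d_j'p_j\ge\mu$ and $\|\tilde d_j-d_j\|\le\tau Lh_j^\alpha$, which settles the case $\alpha=1$. If $t_j+1-\theta_j\ge2\delta>0$, then either $1-\theta_j\ge\delta$, or $t_j\ge\delta$ and $\tau\le h_j^2/(2\delta)$. In both cases (2.4) follows. ∎

**Remark**

For $\alpha=1$ the same proof covers the modification of Yuan [17], which multiplies $d_j$ by the ratio of the second of these numbers to the first.

From now on Condition A is assumed, except in Theorem 2. An affine change of variables preserves (2.1) and (2.2), and it preserves the assumptions and Condition A up to the values of the constants. We may therefore suppose that

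$$z=0,\qquad F(0)=0,\qquad G(0)=I .$$

The letter $C$ denotes positive constants, not always the same, which depend only on $n,\mu,\eta,L,\alpha,\Lambda,x_0,B_0$. The same applies to the constants in $O(\cdot)$. We write $u\asymp v$ if $v/C\le u\le Cv$; for example, $\|x_j\|\asymp\|g_j\|\asymp\sqrt{F_j}$. Set

$$e_j=F_j^{\alpha/2},\quad T_j=\operatorname{tr}B_j,\quad b_j=\frac1{g_j'H_jg_j},\quad M_j=B_j-b_jg_jg_j',\quad w_j=g_j-\frac{g_j'p_j}{\tilde d_j'p_j}\tilde d_j,$$

$$\xi_j=\frac{\|B_jp_j-q_jp_j\|^2}{q_j},\qquad \upsilon_j=\frac{q_j\,\tilde d_j'H_j\tilde d_j}{(\tilde d_j'p_j)^2}-1\ge0 .$$

Since $B_jp_j=b_j(g_j'p_j)g_j$, we have $M_j\succeq0$ and $M_jp_j=0$, and (2.2) becomes

$$B_{j+1}=M_j+\theta_jb_jw_jw_j'+\frac{\tilde d_j\tilde d_j'}{\tilde d_j'p_j}. \tag{2.6}$$

For the same reason,

$$q_j=b_j(g_j'p_j)^2,\qquad\xi_j=b_j\|g_j-(g_j'p_j)p_j\|^2,\qquad q_j+\xi_j=b_j\|g_j\|^2\le T_j . \tag{2.7}$$

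**Lemma 2**

i) $g_j'p_j\asymp h_j$, $F_j-F_{j+1}\asymp h_j^2$, $h_j\to0$, and $\sum_jh_j^2/\sqrt{F_j}<\infty$.

ii) $d_j=p_j+O(e_j)$, $\tilde d_j=p_j+O(e_j)$, and $2b_j(F_j-F_{j+1})\ge q_j/(1+Ce_j)$.

iii) $w_j=g_{j+1}+O(\chi_jh_j)$ and $w_j=g_j-(g_j'p_j)p_j+O(e_j\|g_j\|)$.

iv) The trace and the determinant satisfy

$$T_{j+1}\le T_j+1-q_j-(1-\theta_j)\xi_j+Ce_j(1+T_j), \tag{2.8}$$

$$\det B_{j+1}\ge\frac{1+\theta_j\upsilon_j}{(1+Ce_j)\,q_j}\det B_j . \tag{2.9}$$

*Proof:*

By (2.5), $h_j\le C\sqrt{F_j}\le C$, so that $\chi_j\le Ch_j^\alpha\le Ce_j\le C$.

i) Convexity and (2.5) give

$$h_j^2/\Lambda\le F_j-F_{j+1}\le h_jg_j'p_j=h_j^2d_j'p_j+h_jg_{j+1}'p_j\le Ch_j^2 .$$

Hence $h_j\to0$ and $h_j^2/\sqrt{F_j}\le C(\sqrt{F_j}-\sqrt{F_{j+1}})$.

ii) On the segment from $x_j$ to $x_{j+1}$ we have $G(x)=I+O(e_j)$. With (2.4) this proves the first two relations. With (2.5) it shows that $(g_j'p_j)^2$ and $2(F_j-F_{j+1})$ both equal $h_j^2+O(e_jh_j^2)$. Therefore $(g_j'p_j)^2\le2(F_j-F_{j+1})(1+Ce_j)$, and we multiply by $b_j$.

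iii) Condition A gives $g_j'p_j/\tilde d_j'p_j=h_j+O(\chi_jh_j)$. The first relation follows from $g_{j+1}=g_j-h_jd_j$, and the second from ii).

iv) By iii) and (2.7), $b_j\|w_j\|^2=\xi_j+O(e_jT_j)$. Taking the trace in (2.6) gives (2.8). The ratio $\det B_{j+1}/\det B_j$ is affine in $\theta_j$. Its well-known values for the BFGS and DFP updates are $\tilde d_j'p_j/q_j$ and $\tilde d_j'H_j\tilde d_j/\tilde d_j'p_j$, so it equals $(1+\theta_j\upsilon_j)\tilde d_j'p_j/q_j$. Finally, $\tilde d_j'p_j\ge1/(1+Ce_j)$ by ii) and (2.4). ∎

## 3. Convergence

For $\theta_j=1$, formula (2.6) adds $b_j(\|w_j\|^2-\|g_j\|^2)$ to the trace. Away from $z$ this can be of order $T_jh_j$, while only $\sum h_j^2$ is known to be finite. We shall subtract from the trace a function whose effect is to replace $\|g_j\|^2$ by a multiple of the decreasing quantity $F_j$.

Fix $0<f\le F_0$ and put $\lambda=f^{\alpha/2}$. **Up to the end of Lemma 5, $F$ stands for the rescaled function $F(\sqrt f\,x)/f$.** It satisfies Assumption 1, and Assumption 2 with $L\lambda$ in place of $L$. Let $x$ be a point with $\frac12\le F(x)\le1$, and let $g=\nabla F(x)$, so that $\mu\le\|g\|^2\le2\eta$. No constant will depend on $f$ or $x$.

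Let $F^*$ be the convex conjugate of $F$. Its Hessian $G(\nabla F^*(v))^{-1}$ lies between $I/\eta$ and $I/\mu$, equals $I$ at $v=0$, and has Hölder constant $O(\lambda)$. In particular,

$$D(v)=F^*(v)+F(x)-v'x\asymp\|v-g\|^2 .$$

The function $P(v)=2F(\nabla F^*(v))\asymp\|v\|^2$ has gradient $2\nabla^2F^*(v)v$. Hence $(\|v\|^2-P(v))/\lambda$ is $O(\|v\|^{2+\alpha})$, and its gradient is bounded and $\alpha$-Hölder continuous on bounded sets, uniformly in $f$. With $\kappa=1/(1+K\lambda)$ define

$$a(v)=\frac{\|v\|^2-\kappa P(v)}\lambda=\kappa\Big(K\|v\|^2+\frac{\|v\|^2-P(v)}\lambda\Big).$$

Let $V$ be the ball $\|v\|\le\sqrt{2\eta}+1$. For a sufficiently large constant $K$ we have $\kappa\asymp1$ and

$$a(v)\asymp\|v\|^2,\qquad \|v\|^2-\lambda a(v)=\kappa P(v)\ge\frac{\|v\|^2}{1+C\lambda}\qquad(v\in V). \tag{3.1}$$

Next put

$$\omega(\zeta)=\omega_0\frac{\zeta^{3/2}}{(1+\zeta)^{5/2+\alpha}},\qquad
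\varphi(c)=\int_0^\infty\frac c{\zeta+c}\,\omega(\zeta)\frac{d\zeta}\zeta\qquad(c\ge0),$$

where $\omega_0$ is chosen so that $\varphi(\infty)=1$. Derivatives of $\varphi$ are denoted by dots. From

$$1-\varphi(c)=\int_0^\infty\frac{\omega\,d\zeta}{\zeta+c},\qquad
\dot\varphi(0)c-\varphi(c)=\int_0^\infty\frac{c^2}{\zeta+c}\,\frac{\omega\,d\zeta}{\zeta^2}$$

we obtain $\varphi(c)\le Cc/(1+c)$, $0<\dot\varphi(c)\le C(1+c)^{-2}$, and

$$1-\varphi(c)\asymp\frac1{1+c},\qquad\varphi(c)-\dot\varphi(0)c=O(c^{3/2}). \tag{3.2}$$

The upper bounds in (3.2) persist, in absolute value, when a fixed power of $c\,\partial_c$ is applied to the left hand sides.

Finally, choose a smooth function $\psi$ supported in the unit ball of $E^n$, with integral one and vanishing first and second moments. It takes both signs. For $0<\rho<1$ let $\varepsilon=\rho^\alpha$ and

$$(S_cu)(v)=\int u\Big(v-\frac{\rho\,s}{1+c}\Big)\psi(s)\,ds .$$

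The operator $S_c$ reproduces polynomials of degree at most two. For $c\ge0$ and $v\in V$ define

$$\Phi_x(c,v)=\varphi(c)\,S_ca(v)-\frac c{\rho^2}\big(S_cF^*(v)+F(x)-v'x\big),\qquad m_x(v)=\sup_{c\ge0}\Phi_x(c,v), \tag{3.3}$$

and let $m_x(v)=0$ outside $V$. The point $x$ enters (3.3) only through $F(x)-v'x$. Thus, for any two admissible points $x$ and $\bar x$,

$$m_{\bar x}(v)\ge m_x(v)\qquad\text{if }F(\bar x)\le F(x)\text{ and }v'(\bar x-x)=0 . \tag{3.4}$$

In Lemmas 3 to 5, $\rho$ is smaller than a suitable constant, and the constants $C$ do not depend on $\rho$.

**Lemma 3**

i) For $c>0$ the function $\Phi_x(c,\cdot)$ is strictly concave on $V$, and $\Phi_x(c,v)\ge0$ implies $\|v-g\|\le C\rho$.

ii) $0\le m_x(v)\le a(v)$ on $V$, and $m_x(g)=a(g)$.

iii) $m_x(v)\ge a(g)-C\rho^{-2}\|v-g\|$ for all $v\in E^n$.

iv) $m_x$ is continuous, and for $v\in V$, $v\ne g$, the supremum in (3.3) is attained.

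*Proof:*

The Hessian of $S_cF^*$ is at least $(1/\eta-C\varepsilon)I$, and that of $S_ca$ is $O((1+c)/\rho)$. The Hessian of $\Phi_x(c,\cdot)$ is therefore at most $c\rho^{-2}(C\rho+C\varepsilon-1/\eta)I$, which proves strict concavity. Taylor's theorem gives

$$\Phi_x(c,v)=\varphi(c)a(v)-c\rho^{-2}D(v)+O\big(\varepsilon c(1+c)^{-2}\big). \tag{3.5}$$

If this is nonnegative and $c>0$, then $D(v)\le C\rho^2$, which completes i). For such $v$ we have $a(v)\asymp1$, so that $\Phi_x(c,v)<a(v)$ by (3.2) and (3.5). Since $\Phi_x(0,v)=0$ and $\Phi_x(c,g)\to a(g)$ as $c\to\infty$, ii) follows.

For $v\in V$, $v\ne g$, statement iii) is obtained by taking $c=1/\|v-g\|$ in (3.5). For $v\notin V$ it holds because $\|v-g\|>1$.

By (3.5), $\Phi_x(c,v)\to-\infty$ as $c\to\infty$, locally uniformly in $v\neq g$. Together with i), ii) and iii) this gives iv). ∎

The next lemma is the main step. Its last part adapts the classical interpolation argument behind Gaussian quadrature and the Padé approximation of Stieltjes functions (see [6], [10]).

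**Lemma 4**

Let $S$ be a subspace of $E^n$ containing $g$, and let $W$ be a quadratic form on $S$ with $W(v)\ge m_x(v)$ for all $v\in S$. Then the number of points $v\in S$, $v\ne g$, with $W(v)=m_x(v)>0$ is less than the rank of $W$. The required smallness of $\rho$ does not depend on $S$ or $W$.

*Proof:*

The form $W$ is positive semidefinite, and its rank $k$ is positive because $W(g)\ge a(g)$. Suppose that there are $k$ such points. No bound on $W$ is available, and all constants below are independent of $W$.

*a) Coordinates.* Write the points of $S$ as $v=g+\rho Ay$, where $A$ has range $S$ and $A'G(x)^{-1}A=2a(g)I$. Let $\hat y$ correspond to $v=0$. After a rotation of $y$,

$$W(v)/a(g)=(y-\hat y)'Z(y-\hat y),\qquad Z=\operatorname{diag}(\zeta_1,\dots,\zeta_k,0,\dots,0),\quad\zeta_l>0 .$$

Expanding $a$ to first order and $F^*$ to second order at $g$, we find

$$U(c,y):=\frac{W(v)-\Phi_x(c,v)}{a(g)}=(y-\hat y)'Z(y-\hat y)+c\|y\|^2-\varphi(c)-\Theta(c,y),$$

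$$\Theta(c,y)=\varphi(c)\big(2u_1'y+r_1(c,y)\big)+c\,r_2(c,y).$$

Here $u_1=\rho A'\nabla a(g)/(2a(g))=O(\varepsilon)$. The functions $r_1$ and $r_2$ result from applying $S_c$ to the Taylor remainders of $a/a(g)$ and $-F^*/(\rho^2a(g))$. Each has the form

$$r_\nu(c,y)=\int\bar r_\nu(s)\,(1+c)^n\,\psi\big((1+c)(Ay-s)\big)\,ds,$$

where $|\bar r_\nu(s)|\le C\varepsilon\|s\|^{\nu+\alpha}$ for bounded $s$. Differentiating the kernel gives, on every fixed bounded set of $y$,

$$\|\partial_c^l\partial_y^mr_\nu\|\le C\varepsilon(1+c)^{m-l}\Big(\|y\|+\frac1{1+c}\Big)^{\nu+\alpha},\qquad\nu=1,2. \tag{3.6}$$

Only derivatives of order at most $2n+2$ will be needed. For $c\le2$ and bounded $y$, (3.2) and (3.6) yield

$$\Theta(c,y)=c\,r(y)+O(\varepsilon c^{3/2}), \tag{3.7}$$

where $r(y)=\dot\varphi(0)(2u_1'y+r_1(0,y))+r_2(0,y)$. The function $r$ and its derivatives are $O(\varepsilon)$, and the error bound in (3.7) persists under $c\,\partial_c$ and $\partial_y$. With subscripts for partial derivatives, we therefore have in this region

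$$|U_{cc}|\le Cc^{-1/2},\qquad Z+cI\preceq U_{yy}\preceq3(Z+cI). \tag{3.8}$$

*b) Position of the contact points.* We have $U\ge0$ whenever $v\in V$. By Lemma 3, our $k$ points give interior zeros $(c_i,y_i)$ of $U$ with $c_i>0$ and $\|y_i\|\le C$. Since $U(c,\cdot)$ is strictly convex, the $c_i$ are distinct, say $c_1<\dots<c_k$.

At these zeros $U_c=0$, that is, $\|y_i\|^2=\dot\varphi(c_i)+\Theta_c$. By (3.6), $|\Theta_c|\le C\varepsilon(\|y_i\|^2+(1+c_i)^{-2})$. Hence

$$\|y_i\|\le C/(1+c_i). \tag{3.9}$$

The equation $U_y(c_1,y_1)=0$ now gives $Z(y_1-\hat y)=\frac12\Theta_y-c_1y_1=O(1)$. So the components of $\hat y$ satisfy

$$\zeta_l|\hat y_l|\le C(1+\zeta_l). \tag{3.10}$$

Define a local length scale by $\ell_i=c_i^{1/4}$ if $c_i\le1$, and $\ell_i=1/c_i$ if $c_i>1$. In both cases $\omega(c_i)\le Cc_i\ell_i^2$. We claim that

$$\|y_i-y_1\|\le C\ell_i,\qquad\|(Z+c_iI)^{-1}U_{cy}(c_i,y_i)\|\le C\ell_i/c_i\qquad\text{if }c_i\le1. \tag{3.11}$$

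The function $U(\cdot,y_1)$ has a double zero at $c_1$. Thus (3.8) gives $\frac12c_i\|y_1-y_i\|^2\le U(c_i,y_1)\le Cc_i^{3/2}$, which is the first inequality.

For the second, let $s=(Z+c_iI)^{-1}U_{cy}$. The Hessian of $U$ in all variables is positive semidefinite at $(c_i,y_i)$, so

$$(U_{cy}'s)^2\le U_{cc}\,s'U_{yy}s\le3U_{cc}\,U_{cy}'s .$$

It follows that $c_i\|s\|^2\le U_{cy}'s\le Cc_i^{-1/2}$, as required.

*c) Comparison with a function that is quadratic in $y$.* Let $\gamma+2u_0'y$ be the linear Taylor polynomial of $r$ at $y_1$. Then $\gamma$ and $u_0$ are $O(\varepsilon)$. Put

$$u(c)=\frac{u_0+cu_1}{(1+c)^2},\qquad\Theta^0(c,y)=c\Big(\frac\gamma{(1+c)^3}+2u(c)'y\Big),\qquad\Delta=\Theta-\Theta^0 .$$

Fix $i$, and consider the region $c_i/2\le c\le2c_i$, $\|y-y_i\|\le\bar C\ell_i$, where $\bar C$ is any fixed constant. We write $O^*(\delta)$ for a function which is $O(\delta)$ there, together with its derivatives with respect to $c/c_i$ and $y/\ell_i$. Then

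$$\Delta=O^*(\varepsilon\,\omega(c_i)). \tag{3.12}$$

Indeed, if $c_i\le1$, then (3.7) and (3.11) give

$$\Delta=c\,\big(r(y)-\gamma-2u_0'y\big)+O^*(\varepsilon c_i^{3/2})=O^*(\varepsilon c_i\ell_i^2)=O^*(\varepsilon c_i^{3/2}).$$

If $c_i>1$, then $\|y\|\le C/c_i$ by (3.9). In this case (3.2) and (3.6) show that both $\Theta$ and $\Theta^0$ equal $2u_1'y+O^*(\varepsilon c_i^{-1-\alpha})$.

The function $U^0=U+\Delta$ is quadratic in $y$, with $U^0_y=2Z(y-\hat y)+2c(y-u(c))$. We claim that its minimizer

$$\bar y(c)=y_i-\tfrac12(Z+cI)^{-1}U^0_y(c,y_i)$$

satisfies $\bar y(c)-y_i=O^*(\ell_i)$. First, $U^0_y(c_i,y_i)=\Delta_y(c_i,y_i)=O(c_i\ell_i)$. Next consider

$$U^0_y(c,y_i)-U^0_y(c_i,y_i)=2(c-c_i)y_i-2c\,u(c)+2c_iu(c_i).$$

For $c_i>1$ this is $O^*(1)=O^*(c_i\ell_i)$, by (3.9). For $c_i\le1$ it equals

$$(c-c_i)(U_{cy}+\Delta_{cy})(c_i,y_i)+O^*(c_i^2)=(c-c_i)U_{cy}(c_i,y_i)+O^*(c_i\ell_i).$$

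The claim now follows from (3.11), because $(Z+cI)^{-1}=O^*(1/c_i)$ and $(Z+cI)^{-1}(Z+c_iI)=O^*(1)$, uniformly in $Z$.

The equation $U_y=0$ can be written as

$$y=\bar y(c)+\tfrac12(Z+cI)^{-1}\Delta_y(c,y),$$

and the last term is $O^*(\varepsilon\ell_i)$. For small $\rho$ the right hand side is a contraction of the ball $\|y-\bar y(c)\|\le\ell_i$. Implicit differentiation shows that its fixed point satisfies $y(c)-y_i=O^*(\ell_i)$. By convexity, $y(c)$ minimizes $U(c,\cdot)$ subject to $v\in V$.

Let $R(c)$ and $R^0(c)$ be the minimum values of $U(c,\cdot)$ and $U^0(c,\cdot)$. Evaluating $\Delta$ at $(c,y(c))$, we obtain on $[c_i/2,2c_i]$

$$E(c):=R(c)-R^0(c)=\tfrac14\Delta_y'(Z+cI)^{-1}\Delta_y-\Delta=O^*(\varepsilon\,\omega(c_i)). \tag{3.13}$$

Minimizing $U^0$ coordinate by coordinate gives

$$\frac{R(c)}c=\sum_{l=1}^k\frac{\zeta_l\hat y_l^2}{\zeta_l+c}-\frac{\varphi(c)}c+J(c)+\frac{E(c)}c, \tag{3.14}$$

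where, with $u(c)_l$ denoting the components of $u(c)$,

$$J(c)=\sum_{l=1}^k\frac{\zeta_l\,u(c)_l\,\big(u(c)_l-2\hat y_l\big)}{\zeta_l+c}-u(c)'u(c)-\frac\gamma{(1+c)^3}.$$

*d) A divided difference.* Let

$$\Pi(c)=\prod_{l=1}^k(c+\zeta_l)^2,\qquad\Omega(c)=(c-c_1)\prod_{i=1}^k(c-c_i)^2 .$$

For a function $Y(c)$, let $\mathcal L[Y]$ be the divided difference of $\Pi Y$ of order $2k$ at the $2k+1$ zeros of $\Omega$. Since $R\ge0$ and $R(c_i)=0$, the first derivative of $R$ vanishes at every $c_i$, and

$$\mathcal L[R/c]=\frac{\Pi(c_1)\,R_{cc}(c_1)}{2c_1\prod_{i>1}(c_1-c_i)^2}\ge0 . \tag{3.15}$$

We apply $\mathcal L$ to the four terms of (3.14). The first term multiplied by $\Pi$ is a polynomial of degree less than $2k$, so it contributes zero.

Division with remainder gives $\mathcal L[1/(c+\zeta)]=\Pi(-\zeta)/|\Omega(-\zeta)|$ for $\zeta>0$. Consequently

$$\mathcal I:=\mathcal L[\varphi/c]=\int_0^\infty\frac{\Pi(-\zeta)}{|\Omega(-\zeta)|}\,\omega(\zeta)\frac{d\zeta}\zeta>0 .$$

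On an interval $[c,2c]$ the functions $\omega(\zeta)$ and $|\Omega(-\zeta)|$ vary by bounded factors. Moreover $\Pi(c)\le C\int_1^2\Pi(-cs)\,ds$, because $\Pi\ge0$ and all norms on the polynomials in $s$ of degree at most $2n$ are equivalent. Hence

$$\frac{\Pi(c)\,\omega(c)}{|\Omega(-c)|}\le C\,\mathcal I\qquad\text{for every }c>0. \tag{3.16}$$

The rational function $\Pi J$ has no finite pole other than $-1$, and it grows at most like $|c|^{2k-2}$. By the residue theorem, $\mathcal L[J]$ is minus the residue of $\Pi J/\Omega$ at $-1$. On the circle $|c+1|=\frac12$ we have $|\Omega(c)|\ge|\Omega(-1)|/C$ and $|\Pi(c)/(\zeta_l+c)|\le C\,\Pi(1)/(1+\zeta_l)$. By (3.10), $|\Pi J|\le C\varepsilon\,\Pi(1)$ on this circle. Thus (3.16) with $c=1$ gives $|\mathcal L[J]|\le C\varepsilon\,\mathcal I$.

For the last term, split the zeros of $\Omega$ into groups by cutting wherever $c_{i+1}>2c_i$. Consider a group with $m$ zeros, counted with multiplicity, and let $c_i$ be one of them. Let $\bar\Omega$ be the product of the factors of $\Omega$ belonging to the other groups. On the convex hull of the group, (3.13) applies, $c\asymp c_i$, and $|c-c_l|\ge(c+c_l)/3$ for each zero $c_l$ of $\bar\Omega$. By the mean value theorem for divided differences, Leibniz' rule and (3.16), the divided difference of $\Pi E/(c\,\bar\Omega)$ over the group is at most

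$$C\varepsilon\,\frac{\Pi(c_i)\,\omega(c_i)}{c_i^{\,m}\,|\bar\Omega(-c_i)|}\le C\varepsilon\,\frac{\Pi(c_i)\,\omega(c_i)}{|\Omega(-c_i)|}\le C\varepsilon\,\mathcal I$$

in absolute value. The sum of these divided differences over all groups is $\mathcal L[E/c]$.

Altogether $\mathcal L[R/c]\le-(1-C\varepsilon)\mathcal I<0$ for small $\rho$. This contradicts (3.15). ∎

For $B\succeq0$ we now define

$$N_x(B)=\max\Big\{\sum_i\tau_i\,m_x(v_i)\ \Big|\ \tau_i\ge0,\ \sum_i\tau_iv_iv_i'\preceq B\Big\}, \tag{3.17}$$

where the sums are finite. The maximum is attained. Indeed, $m_x$ is continuous, only vectors with $\|v_i-g\|\le C\rho$ contribute, their weights are bounded by $C\operatorname{tr}B$, and Carathéodory's theorem bounds the number of terms needed. The function $N_x$ is concave and positively homogeneous. By (3.1) and Lemma 3 ii),

$$\frac{\operatorname{tr}B}{1+C\lambda}\le\operatorname{tr}B-\lambda N_x(B)\le\operatorname{tr}B. \tag{3.18}$$

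**Lemma 5**

If $B$ is positive definite, then every maximizing family in (3.17) gives the vector $g$ the total weight $1/(g'B^{-1}g)$.

*Proof:*

Let $W$ be a supergradient of $N_x$ at $B$. By homogeneity, $\operatorname{tr}(WB)=N_x(B)$, and $\operatorname{tr}(W\bar B)\ge N_x(\bar B)$ for all $\bar B\succeq0$. In particular $v'Wv\ge m_x(v)\ge0$ for all $v$.

Take a maximizing family, omit the terms that contribute nothing, and write

$$B=\tau_0gg'+\sum_{i=1}^k\tau_iv_iv_i'+\hat B,\qquad\tau_0\ge0,\quad\hat B\succeq0,$$

where the $v_i\ne g$ are distinct and $\tau_im_x(v_i)>0$. The equality $\operatorname{tr}(WB)=N_x(B)$ forces $v_i'Wv_i=m_x(v_i)$ and $W\hat B=0$.

The range $S$ of $B-\tau_0gg'$ is spanned by the $v_i$ and the range of $\hat B$. So the form $v'Wv$ has rank at most $k$ on $S$, and Lemma 4 shows that $g\notin S$. Hence $B-\tau_0gg'$ is singular, which means that $\tau_0\,g'B^{-1}g=1$. ∎

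We fix $\rho$ so that Lemmas 3 to 5 hold, treat it as a constant, and return to the unscaled function.

**Lemma 6**

There are numbers $\Psi_j$ with $T_j/(1+Ce_j)\le\Psi_j\le T_j$, and numbers $\delta_j\ge0$ with $\sum\delta_j<\infty$, such that

$$\Psi_{j+1}\le(1+\delta_j)\Psi_j+1+Ce_j-\frac{q_j}{1+Ce_j}. \tag{3.19}$$

*Proof:*

Let $f_j$ be the number of the form $2^{-i}F_0$ with $f_j/2<F_j\le f_j$. Apply the above construction with $f=f_j$ and $x=x_j/\sqrt{f_j}$, and put $\Psi_j=T_j-\lambda N_x(B_j)$. Since $\lambda\asymp e_j$, the bounds on $\Psi_j$ follow from (3.18).

If $f_{j+1}<f_j$, then (2.8) and these bounds give (3.19) with $\delta_j=Ce_j$. There is at most one such $j$ for each $i$, so these $\delta_j$ have a finite sum.

Now let $f_{j+1}=f_j=f$. In the rescaled variables write

$$x=\frac{x_j}{\sqrt f},\quad\bar x=\frac{x_{j+1}}{\sqrt f},\quad g=\frac{g_j}{\sqrt f},\quad\bar g=\frac{g_{j+1}}{\sqrt f},\quad w=\frac{w_j}{\sqrt f},\quad b=fb_j=\frac1{g'H_jg}.$$

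By Lemma 5, a maximizing family for $N_x(B_j)$ consists of $g$ with weight $b$ and of vectors $v_i$ with positive weights $\tau_i$ such that $\sum\tau_iv_iv_i'\preceq M_j$. Since $M_jp_j=0$, we have $v_i'(\bar x-x)=0$. Hence $m_{\bar x}(v_i)\ge m_x(v_i)$ by (3.4).

By (2.6), the $v_i$ together with $w$, taken with weight $\theta_jb$, are admissible in (3.17) for $B_{j+1}$. Thus

$$N_{\bar x}(B_{j+1})\ge N_x(B_j)-b\,a(g)+\theta_jb\,m_{\bar x}(w).$$

Combining this with the trace of (2.6) and with (3.1), we get

$$\Psi_{j+1}-\Psi_j\le1+Ce_j-\kappa bP(g)+\theta_jb\big(\|w\|^2-\lambda m_{\bar x}(w)\big).$$

Lemma 2 iii) gives

$$\|w-\bar g\|\le C\Big(\frac{h_j^2}{\sqrt{F_j}}+(1-\theta_j)h_j^\alpha\Big)\le C .$$

By Lemma 3 iii) and (3.1), it follows that $\|w\|^2-\lambda m_{\bar x}(w)\le\kappa P(\bar g)+C\|w-\bar g\|$. Since $P(g)=2F_j/f$ and $P(\bar g)=2F_{j+1}/f>1$, we arrive at

$$\Psi_{j+1}-\Psi_j\le1+Ce_j-2\kappa b_j(F_j-F_{j+1})+b\Big(C\frac{h_j^2}{\sqrt{F_j}}+(1-\theta_j)(Ch_j^\alpha-\kappa)\Big).$$

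Here $2\kappa b_j(F_j-F_{j+1})\ge q_j/(1+Ce_j)$ by Lemma 2 ii), and $b\le T_j/\mu\le C\Psi_j$ by (2.7). In the last bracket the first term is summable by Lemma 2 i). The second is positive for only finitely many $j$, because $h_j\to0$ and $\kappa\asymp1$. This proves (3.19). ∎

The first main result follows from Lemma 6 and the determinant estimate.

**Theorem 1**

Let Assumptions 1 and 2 and Condition A be satisfied, with arbitrary $\theta_j\in[0,1]$. For every $x_0$ and every symmetric positive definite $B_0$, the sequence defined by (2.1) and (2.2) either stops at $z$ or converges to $z$. In the second case $j^k\|x_j-z\|\to0$ for every $k$.

*Proof:*

Lemma 6 gives $T_j\le C\Psi_j\le C(j+1)$. Let $\bar q_j=q_j/(1+Ce_j)$ be the term subtracted in (3.19). We multiply the inequalities (2.9), use $\det B_j\le T_j^n$, and compare the arithmetic and geometric means. For $j\ge1$ this yields

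$$\frac1j\sum_{i<j}\bar q_i\ge\exp\Big(-\frac Cj\sum_{i<j}e_i-\frac{C\log(j+1)}j\Big). \tag{3.20}$$

The right hand side is at least $1/C$. Summation by parts therefore gives

$$\sum_{i<j}\frac{\bar q_i}{i+1}\ge\frac{\log j}C. \tag{3.21}$$

By Lemma 2 i) and (2.7), $F_i-F_{i+1}\ge q_i/(Cb_i)\ge F_i\bar q_i/(CT_i)$. Hence

$$\log\frac{F_0}{F_j}\ge\frac1C\sum_{i<j}\frac{\bar q_i}{T_i}. \tag{3.22}$$

Since $T_i\le C(i+1)$, (3.21) and (3.22) show that $F_j\to0$. Thus $x_j\to z$.

Now $e_j\to0$, so (3.20) gives $\sum_{i<j}\bar q_i\ge j-o(j)$. Summing (3.19), we obtain

$$\Psi_j\le\Psi_0+C\sum_{i<j}(i+1)\delta_i+C\sum_{i<j}e_i+j-\sum_{i<j}\bar q_i\le o(j).$$

Thus $T_j=o(j)$. Another application of (3.21) and (3.22) shows that $\log(F_0/F_j)/\log j\to\infty$, which is the last assertion. ∎

For the DFP update, (2.4) requires $\|\tilde d_j-d_j\|=O(h_j)$. No smaller power of $h_j$ is sufficient, even for a quadratic function.

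**Theorem 2**

Let $0<\beta<1$ and $F(x)=\frac12\|x\|^2$ on $E^3$. There is an infinite sequence of the form (2.1), (2.2), with $\theta_j=1$ and optimal step sizes, such that

$$\tilde d_j'p_j=1,\qquad\|\tilde d_j-d_j\|\le2h_j^\beta,\qquad\|g_j\|\ge1\qquad\text{for all }j .$$

*Proof:*

Here $d_j=p_j$, $h_j=g_j'p_j$ and $\|g_{j+1}\|^2=\|g_j\|^2-h_j^2$. Choose $\gamma$ with $\frac12<\gamma<1/(1+\beta)$, and start the numbering at a large index $j_0$. We shall maintain

$$h_j=j^{-\gamma},\qquad T_j\ge j^{10},\qquad\operatorname{tr}M_j\le j^4,\qquad v'M_jv\le3j\ \text{ for all unit }v\perp g_j. \tag{3.23}$$

Take $\|g_{j_0}\|=2$ and a unit vector $p$ with $g_{j_0}'p=j_0^{-\gamma}$. Then $B_{j_0}=I-pp'+j_0^{10}g_{j_0}g_{j_0}'$ gives $p_{j_0}=p$ and $M_{j_0}=I-pp'$, so (3.23) holds initially. For large $j_0$ we have $\sum_{j\ge j_0}j^{-2\gamma}\le3$, which keeps all $\|g_j\|$ between 1 and 2.

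Suppose (3.23) holds up to the index $j$. Then $b_j=(T_j-\operatorname{tr}M_j)/\|g_j\|^2\ge T_j/8$. Let $u=g_{j+1}/\|g_{j+1}\|$, and complete $p_j,u$ to an orthonormal basis by a vector $v$, which is then orthogonal to $g_j$. For $|\tau|\le b_j^{-1/2}$ set

$$r=h_j^{1+\beta}u+\tau v,\qquad\tilde d_j=p_j-r/h_j .$$

Then $\|r\|\le2h_j^{1+\beta}\le h_j$ and $w_j=g_{j+1}+r$. Moreover $B_{j+1}=Q+\tilde d_j\tilde d_j'$, where $Q=M_j+b_jw_jw_j'$ annihilates $p_j$ and is positive definite on the plane spanned by $u$ and $v$.

Multiplying $B_{j+1}s_{j+1}=g_{j+1}$ by $p_j'$ gives $\tilde d_j's_{j+1}=0$. Hence $s_{j+1}=s+(r's/h_j)p_j$, where $s$ lies in that plane and $Qs=g_{j+1}$. Since $s\perp Qv$, the cosine of the angle between $s$ and $u$ is $c=v'Qv/\|Qv\|$. Since $\|s\|\le\|s_{j+1}\|\le\sqrt2\,\|s\|$, it follows that

$$c/2\le h_{j+1}\le2c .$$

We have $v'Qv\le3j+1$ and $u'Qv=u'M_jv+b_j(u'w_j)\tau$, with $u'w_j\ge1$. At the two endpoints $\tau=\pm b_j^{-1/2}$, the values of $u'Qv$ have opposite signs and modulus at least $j^4$. So $c$ takes the value 1, and also a value not exceeding $(3j+1)/j^4$. By continuity we can choose $\tau$ so that $h_{j+1}=(j+1)^{-\gamma}$.

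For this choice,

$$M_{j+1}=\tilde d_j\tilde d_j'+\frac{Qvv'Q}{v'Qv},\qquad\|\tilde d_j\|^2\le2 .$$

Its trace is at most $2+(3j+1)/c^2\le(j+1)^4$. For a unit vector $\bar v\perp u$ we have $|\bar v'Qv|\le v'Qv$, so that $\bar v'M_{j+1}\bar v\le3(j+1)$. Finally,

$$T_{j+1}\ge T_j+b_j(\|w_j\|^2-\|g_j\|^2)\ge T_j+b_j(2h_j^{1+\beta}-h_j^2)\ge T_j\big(1+\tfrac18j^{-\gamma(1+\beta)}\big).$$

Since $\gamma(1+\beta)<1$, this is at least $(j+1)^{10}$ when $j_0$ is large. Thus (3.23) holds for $j+1$. ∎

## 4. Superlinear convergence

Theorem 1 implies $\sum e_j<\infty$. This allows us to use the function $\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [2].

**Lemma 7**

Under the hypotheses of Theorem 1, the sequences $\{B_j\}$ and $\{H_j\}$ are bounded, $q_j\to1$, and $\xi_j\to0$.

*Proof:*

Let $\Gamma_j=T_j-\log\det B_j$. Then $\Gamma_j\ge n$ and $\Gamma_j\ge T_j/2$. By (2.8) and (2.9),

$$\Gamma_{j+1}\le(1+Ce_j)\Gamma_j-(q_j-1-\log q_j)-(1-\theta_j)\xi_j-\log(1+\theta_j\upsilon_j).$$

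The three subtracted terms are nonnegative. Since $\sum e_j<\infty$, the sequence $\{\Gamma_j\}$ is bounded and each of these terms tends to zero. Therefore $\{B_j\}$ and $\{H_j\}$ are bounded, $q_j\to1$, $(1-\theta_j)\xi_j\to0$ and $\theta_j\upsilon_j\to0$. By Lemma 2 ii),

$$\upsilon_j=q_j\,p_j'H_jp_j-1+O(e_j)=\frac{(B_jp_j-q_jp_j)'H_j(B_jp_j-q_jp_j)}{q_j}+O(e_j)\ge\frac{\xi_j}C-Ce_j ,$$

where from now on the constants may also depend on the bounds for $B_j$ and $H_j$. Hence $\theta_j\xi_j\to0$, and so $\xi_j\to0$. ∎

We can now prove the second main result. The argument for part iii) uses approximate conjugacy, as in the work of Burmeister [1] and Stoer [14] on the unmodified methods.

**Theorem 3**

Let Assumptions 1 and 2 and Condition A be satisfied, with arbitrary $\theta_j\in[0,1]$. For every $x_0$ and every symmetric positive definite $B_0$, either the iteration stops at $z$, or $x_j\to z$ and the following statements hold.

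i) $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

ii) The sequences $\{B_j\}$ and $\{H_j\}$ are bounded, and $\sigma_j\to1$.

iii) $\|x_{j+n}-z\|=O(\|x_j-z\|^{1+\alpha})$.

*Proof:*

i) Lemma 2 iii) and (2.7) give

$$\|g_{j+1}\|\le\|g_j-(g_j'p_j)p_j\|+Ce_j\|g_j\|\le\big(\sqrt{\xi_j/q_j}+Ce_j\big)\|g_j\| .$$

The last factor in parentheses tends to zero by Lemma 7, and $\|g_j\|\asymp\|x_j-z\|$.

ii) Boundedness is part of Lemma 7. Since $B_jp_j=g_j/\|s_j\|$, we have $\sigma_j=h_jq_j/(g_j'p_j)$. This tends to one because $g_j'p_j=h_j(1+O(e_j))$.

iii) Fix $j$ and let $\delta=\|g_j\|^{1+\alpha}$. Since $F_i$ decreases, $\|g_i\|\le C\|g_l\|$ for $i\ge l$, and $e_i\le C\delta/\|g_i\|$ for $i\ge j$. We show by induction on $i$ that

$$|g_i'p_l|\le C\delta,\qquad\|B_ip_l-p_l\|\le\frac{C\delta}{\|g_{i-1}\|}\qquad(j\le l<i\le j+n). \tag{4.1}$$

For $l=i-1$ this follows from (2.5), from $B_ip_{i-1}=\tilde d_{i-1}$, and from Lemma 2 ii).

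Suppose (4.1) holds for some $i<j+n$. Since $B_ip_i=g_i/\|s_i\|$ and $\|s_i\|\asymp\|g_i\|$,

$$|p_i'p_l|\le|p_l'B_ip_i|+\|B_ip_l-p_l\|\le\frac{C\delta}{\|g_i\|}\qquad(j\le l<i). \tag{4.2}$$

By Lemma 2 ii), the same bound holds for $|d_i'p_l|$ and $|\tilde d_i'p_l|$. Hence $g_{i+1}'p_l=g_i'p_l-h_id_i'p_l=O(\delta)$. By (2.2), the matrix $B_{i+1}-B_i$ is a combination, with bounded coefficients, of outer products of the bounded vectors $B_ip_i$ and $\tilde d_i$. Hence $(B_{i+1}-B_i)p_l=O(\delta/\|g_i\|)$. This proves (4.1) for $i+1$. As there are only $n$ steps, the constants remain independent of $j$.

If all the numbers $|p_i'p_l|$ with $j\le l<i<j+n$ are at most $1/(2n)$, then the Gram matrix of $p_j,\dots,p_{j+n-1}$ is at least $I/2$, and (4.1) gives $\|g_{j+n}\|\le C\delta$. Otherwise (4.2) gives $\|g_i\|\le C\delta$ for some $i<j+n$, and again $\|g_{j+n}\|\le C\delta$. ∎

In view of Lemma 1, Theorem 3 has the following consequence for the methods of [13].

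**Corollary**

Let Assumptions 1 and 2 be satisfied with $\alpha=1$. Let Ritter's algorithm be run with optimal step sizes, arbitrary weights $t_j\in[0,1]$, and arbitrary parameters with $\beta_1\beta_2\ge0$ and $\beta_1+\beta_2\ne0$, which may change at every iteration. Then it either stops at $z$ or converges to $z$ superlinearly and $n$-step quadratically. Conditions 1 and 2 of [13] need not be imposed.

If $0<\alpha<1$, the same holds with $n$-step order $1+\alpha$, provided that $\inf_j(t_j+1-\theta_j)>0$. This includes every fixed weight $t>0$.

**Remark**

Part i) of Theorem 3 cannot be strengthened to a one-step order greater than one, even for $t_j=1$ and smooth $F$; see [8].

Three cases are not decided here:

- updates with $\beta_1\beta_2<0$, which [13] admits under its two conditions;
- Hessians that are merely continuous, for which [13] proves global convergence under its Condition 1;
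- the choice (2.3) with $\alpha<1$ and $\inf_j(t_j+1-\theta_j)=0$, unless Condition A can be verified. The vectors $\tilde d_j$ in Theorem 2 are not of the form (2.3).
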